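\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Linear-quadratic Gaussian Games with Vanishing Private Information:\\ Any Linear Nash Equilibrium Can Be Made the Only Continuous One}
\author{Claude}
\date{Autonomous unpublished manuscript}
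\maketitle

\begin{abstract}
We study finite-horizon, $N$-player, non-zero-sum linear-quadratic Gaussian games with observed actions. We assume invertible dynamics, non-degenerate noise, and state costs that are positive definite in the controlled directions. Take any linear Nash equilibrium of the full-information game, even one sustained by non-credible threats. We construct independent Gaussian private signals, which move the players' targets by an arbitrarily small amount $\eps$, such that the perturbed game has exactly one Nash equilibrium in continuous strategies of polynomial growth. This equilibrium is perfect Bayesian and lies within $O(\eps)$ of the chosen one. Linearity is not assumed in the perturbed game. We derive it from Motzkin's theorem on nearest points. For generic time-invariant data, the feedback gains of the unique equilibrium can be prescribed freely, subject to an invertible closed loop, in all but a bounded number of final periods. Under a further rank condition only the information needs to be perturbed. Uniqueness among discontinuous perfect Bayesian equilibria is left open.
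\end{abstract}

\section{Introduction}

When two organizations negotiate over an asset of uncertain value, an offer does two things. It moves the negotiation, and it tells the other side something about what the bidder knows. The same is true of firms that watch each other's prices, or of controllers that watch each other's inputs. In such applications it is common to compute the feedback Nash equilibrium of a full-information linear-quadratic model and to trust it as long as private information is small. We ask how much of this prediction survives when players draw inferences from each other's actions and know that their own actions are read in the same way.

Hambly, Xu and Yang \cite{HXY} formulated a linear-quadratic Gaussian (LQG) game with private measurements and observed actions, in which each player uses the opponent's action to correct her estimate. They restrict attention to linear policies and arrive at the full-information gains, whatever the information structure. Their dynamic program keeps the law of the opponent's estimation error fixed when a player deviates. However, a deviation passes through the opponent's correction and shifts his estimate. Equilibria that account for this signaling motive have been characterized through fixed-point equations in \cite{VA,HA}, and in \cite{Bab,GSS} when actions are seen only through noisy measurements. These works look for equilibria within a linear class. This leaves two questions. How far can signaling move the equilibrium? And does the answer depend on the restriction to linear policies, which is singled out for discussion in \cite{HXY}?

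The second question is the harder one. With observed actions, even the full-information game has a continuum of Nash equilibria, because players can threaten to react to deviations. This is a form of Ba\c{s}ar's informational non-uniqueness \cite{Bas,BO}. Backward induction removes the threats and selects the feedback equilibrium. With private information, backward induction meets the usual multiplicity of signaling games, and nonlinear play produces posteriors that no finite list of moments describes. A linear equilibrium may therefore be unique in its class and still be one of many.

The sensitivity of equilibria to small amounts of incomplete information has a long history. Fudenberg, Kreps and Levine \cite{FKL} showed that a small probability of very different payoffs can justify imperfect Nash equilibria of finite games. Robustness to related perturbations is studied in \cite{KM,TT}. The closest result in spirit is the structure theorem of Weinstein and Yildiz \cite{WY}, extended to dynamic games in \cite{Chen,WY2}. It makes a given behavior the unique prediction by perturbing belief hierarchies in the product topology, using payoff states in which strategies are dominant. In our construction there is a common Gaussian prior, the signals are independent, and the variance of every payoff shock tends to zero. The distortions caused by simultaneous signaling go back to Mailath \cite{Mai}. Bergemann, Heumann and Morris \cite{BHM} showed that small Gaussian shocks can produce any degree of market power in linear equilibria of demand-function competition. By contrast, in monotone static LQG games the information structure has no effect on mean actions \cite{MU}. Uniqueness within the class of continuous equilibria has a precedent in static rational expectations models \cite{BD}.

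\paragraph{Our Contributions.} We work under Assumption \ref{ass:model}, which asks for invertible dynamics, non-degenerate noise, and state costs that are positive definite in the controlled directions. Our main result is Theorem \ref{thm:main}. For every linear Nash equilibrium of the full-information game, it gives an arbitrarily small Gaussian perturbation with only one Nash equilibrium in continuous strategies of polynomial growth, and this equilibrium is close to the given one. The horizon, the dimensions and the number of players are arbitrary, and no refinement of Nash equilibrium is used. The perturbation depends on the equilibrium to be selected.

The key step is geometric. The actions open to a player, paired with the responses they provoke, form the graph of a function. She picks the point of this graph nearest to an ideal point set by her signal. If the ideal point can be anywhere and her choice is continuous, the graph must be convex, so the response is affine (Proposition \ref{prop:rigid}). We then determine its slope by an estimate that holds for arbitrary posteriors inherited from earlier play. This uniformity allows a backward induction without Gaussian beliefs.

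Theorems \ref{thm:full} and \ref{thm:gains} describe what can be selected. For generic time-invariant data, any gains with invertible closed loop can occur in all but the last few periods, including cooperative gains and destabilizing gains (Corollary \ref{cor:gains}). In Section \ref{sec:info} we show, under a rank condition, that the dynamics, the noise law and the costs can all be left unchanged. Section \ref{sec:bargain} works out a bargaining example.

\section{Problem Set-up}\label{sec:setup}

There are $N\ge 2$ players. The state $x_t\in\R^n$ evolves for $0\le t\le T-1$ by
\begin{equation}\label{eq:dyn}
x_{t+1}=A_tx_t+\sum_{i=1}^N B^i_tu^i_t+w_t=A_tx_t+B_tu_t+w_t ,
\end{equation}
where $u^i_t\in\R^{m_i}$ is the control of player $i$ and $m=\sum_i m_i$. We collect the exogenous variables in $\xi=(\xi_0,\dots,\xi_T)$, with $\xi_0=x_0$ and $\xi_{t+1}=w_t$. Subscripts such as $\le t$ select time indices, and $-i$ denotes the players other than $i$.

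\paragraph{Information Structure.} Everyone observes the state and all past actions, which amounts to observing $\xi_{\le t}$ and $u_{<t}$. At time $t$ player $i$ also receives a private signal $\zeta^i_t$. The signals are independent standard Gaussian vectors, independent of $\xi$. A strategy of player $i$ is a sequence of measurable maps
\begin{equation}\label{eq:strategy}
u^i_t=\sigma^i_t\big(\xi_{\le t},\,\zeta^i_{\le t},\,u^{-i}_{<t}\big).
\end{equation}
Her own past actions are functions of these arguments, so they are not listed.

\paragraph{Cost Function.} Player $i$ minimizes
\begin{equation}\label{eq:cost}
J^i=\E\left[\sum_{t=1}^{T}(x_t-\eps r^i_t)^\top Q^i_t(x_t-\eps r^i_t)+\sum_{t=0}^{T-1}(u^i_t)^\top R^i_tu^i_t\right],
\end{equation}
where each target $r^i_t$ is a linear function of the vector $\zeta$ of all signals. A \emph{perturbation} is a choice of the dimensions of the signals and of these linear functions. We call the resulting game $\cG_\eps$. The \emph{full-information game} $\cG_0$ has $\eps=0$ and no signals.

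\begin{Assumption}[Parameters and Noise]\label{ass:model}
For all $i$ and $t$:
\begin{enumerate}
\item $x_0,w_0,\dots,w_{T-1}$ are independent Gaussian vectors with positive definite covariances, and $\E[w_t]=0$;
\item $A_t$ is invertible;
\item $Q^i_t$ is positive semi-definite, while $R^i_t$ and $B_t^\top Q^i_{t+1}B_t$ are positive definite.
\end{enumerate}
\end{Assumption}

The last condition holds when $Q^i_{t+1}$ is positive definite and $B_t$ has full column rank.

\begin{Definition}
A Nash equilibrium is a profile from which no player can profitably deviate to any strategy \eqref{eq:strategy}. It is \emph{linear} if every $\sigma^i_t$ is affine. It is \emph{continuous} if every $\sigma^i_t$ is continuous and of at most polynomial growth.
\end{Definition}

\begin{Remark}{\rm
As in the mixed setting of \cite[Section 4]{HXY}, there is a fully observed state $x_t$ and a hidden factor $\zeta$ that enters the costs. Unlike there, the players share a prior and each measures only some coordinates of the hidden factor. In particular, we do not impose the full-rank condition of \cite{HXY} on the observation matrices.}
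\end{Remark}

\subsection{Preliminary: the Full-information Game}

Stack all controls in a vector $u\in\R^{mT}$, with blocks indexed by pairs $(i,t)$. Write $(x_1,\dots,x_T)=\mathbf A\xi+\mathbf Bu$ and $\mathbf Q^i=\mathrm{diag}(Q^i_1,\dots,Q^i_T)$, and let $u^\top\mathbf R^iu$ be the control cost of player $i$. Up to a constant,
\begin{equation}\label{eq:stack}
J^i=\E\big[u^\top \mathbf C^iu+2u^\top(c^i-\eps\mathbf B^\top\mathbf Q^ir^i)\big],\qquad
\mathbf C^i=\mathbf B^\top\mathbf Q^i\mathbf B+\mathbf R^i,\quad c^i=\mathbf B^\top\mathbf Q^i\mathbf A\xi .
\end{equation}
The matrix $\mathbf B^\top\mathbf Q^i\mathbf B$ is positive definite. Indeed, if $t$ is the first time with $u_t\neq0$, then $(\mathbf Bu)_{t+1}=B_tu_t$.

A linear profile of $\cG_0$ is a system $(I-G)u=k(\xi)$, where $k_t$ is affine in $\xi_{\le t}$ and the block $G_{(j,r),(i,t)}$ vanishes unless $j\ne i$ and $r>t$. Let $\bar u$ be its solution. If player $i$ deviates, then $(I-G)(u-\bar u)$ is supported on her blocks. The submatrix of $(I-G)^{-1}$ with her rows and columns is unit lower triangular. Multiply her columns of $(I-G)^{-1}$ on the right by the inverse of this submatrix, and call the result $L^i$. Together these columns form the \emph{response matrix} $L$. The matrix $L-I$ has the zero pattern required of $G$, and the deviations of player $i$ produce exactly the paths $\bar u+L^ih$ with $h$ adapted to $\xi$.

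The strategy of player $i$ can now be read as follows: choose $u^i_t$ so that block $(i,t)$ of $L^{-1}(u-\bar u)$ vanishes. Conversely, this rule defines a linear profile for every such $L$ and every adapted affine $\bar u$. By convexity, the profile is a Nash equilibrium if and only if
\begin{equation}\label{eq:foc}
\E\Big[\big((L^i)^\top(\mathbf C^i\bar u+c^i)\big)_t\,\Big|\,\xi_{\le t}\Big]=0\qquad\text{for all }i,t .
\end{equation}

Let $\mathbf\Phi$ be the matrix whose rows for player $i$ are $(L^i)^\top \mathbf C^iL$. We write $\mathbf\Phi_{\ge t}$ for its principal submatrix with time indices at least $t$. For gains $F_t\in\R^{m\times n}$ with row blocks $F^i_t$, put $\bar A_t=A_t+B_tF_t$ and $\Psi_{r,t}=\bar A_{r-1}\cdots\bar A_t$, and define
\begin{align*}
X^i_T&=Q^i_T,\qquad X^i_t=Q^i_t+A_t^\top X^i_{t+1}\bar A_t,\\
\Theta^i_t&=(B^i_t)^\top X^i_{t+1}+\sum_{r>t}\sum_{j\ne i}L_{(j,r),(i,t)}^\top(B^j_r)^\top X^i_{r+1}\Psi_{r+1,t+1}.
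\end{align*}

\begin{Theorem}[Linear Nash Equilibria]\label{thm:full}
Suppose Assumption \ref{ass:model} holds. A linear profile of $\cG_0$ with response matrix $L$ is a Nash equilibrium if and only if its play has the form $u_t=F_tx_t$ with
\begin{equation}\label{eq:gain}
R^i_tF^i_t+\Theta^i_t\bar A_t=0\qquad\text{for all }i,t .
\end{equation}
In that case $\bar u$ is the only adapted affine solution of \eqref{eq:foc} for this $L$, and every $\mathbf\Phi_{\ge t}$ is invertible.
\end{Theorem}

\begin{proof}
Let $p^i_T=Q^i_Tx_T$ and $p^i_t=Q^i_tx_t+A_t^\top p^i_{t+1}$. Block $(j,r)$ of $\mathbf C^iu+c^i$ equals $(B^j_r)^\top p^i_{r+1}$, plus $R^i_ru^i_r$ when $j=i$. Suppose that $u_r=F_rx_r$ for all $r>t$. Then for $r\ge t$,
\[
\E[p^i_{r+1}\mid\xi_{\le t}]=X^i_{r+1}\Psi_{r+1,t+1}(A_tx_t+B_tu_t).
\]
Stack the $\Theta^i_t$ into $\Theta_t$ and let $R_t=\mathrm{diag}(R^1_t,\dots,R^N_t)$. Condition \eqref{eq:foc} at time $t$ becomes
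\begin{equation}\label{eq:stage}
(R_t+\Theta_tB_t)u_t=-\Theta_tA_tx_t .
\end{equation}
This proves sufficiency. For necessity, note that $x_t$ has full support and $A_t$ is invertible. So \eqref{eq:stage} forces the range of $R_t+\Theta_tB_t$ to contain the range of $\Theta_t$, and hence that of $R_t$. Thus $R_t+\Theta_tB_t$ is invertible and $u_t=F_tx_t$ for a uniquely determined $F_t$. Backward induction gives \eqref{eq:gain} and the uniqueness of $\bar u$.

Finally, let $h$ vanish before time $t$ and satisfy $\mathbf\Phi_{\ge t}h_{\ge t}=0$. With $\xi=0$, the path $u=Lh$ has $x_t=0$ and satisfies the first-order conditions from time $t$ on. The same induction gives $u_r=F_rx_r$ for $r\ge t$. Hence $u=0$ and $h=0$.
\end{proof}

Since $L$ is free, \eqref{eq:gain} is a weak restriction.

\begin{Theorem}[Freedom of the Gains]\label{thm:gains}
Let $\tau=\max_i\lceil n/(m-m_i)\rceil$. Consider time-invariant data $(A,B,Q^i,R^i)$ satisfying Assumption \ref{ass:model}. Outside a proper algebraic subset of such data, the following holds for every $T>\tau$. Take any $F_0,\dots,F_{T-\tau-1}$ with $A+BF_t$ invertible, followed by the feedback Nash gains in the last $\tau$ periods. Then $u_t=F_tx_t$ is the play of a linear Nash equilibrium of $\cG_0$.
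\end{Theorem}

\begin{proof}
The feedback Nash gains of the last $\tau$ periods come from the coupled Riccati recursion \cite[Corollary 6.1]{BO}. They are rational functions of the data, defined for instance at $B=0$. Where defined, they form a linear Nash equilibrium of the $\tau$-period game. So \eqref{eq:gain} can be solved for the columns of $L$ with $t\ge T-\tau$.

Let $O^i$ stack the matrices $(B^j)^\top X^i_{r+1}\Psi_{r+1,T-\tau}$ over $j\ne i$ and $T-\tau\le r\le T-1$. It depends only on the last $\tau$ gains. If $O^i$ has rank $n$, then so does $O^i\Psi_{T-\tau,t}$ for $t<T-\tau$, and \eqref{eq:gain} can be solved for column $(i,t)$ of $L$.

It remains to show that some $n\times n$ minor of $O^i$ is not the zero rational function. For this we may test any data at which the recursion is defined. Put $k=m-m_i\le n$. Take $B^i=0$, and let the remaining columns of $B$ be the first $k$ unit vectors. Let all $Q^j$ and $R^j$ be identity matrices, and let $A$ shift the coordinates cyclically by $k$ places. Each stage then decouples by coordinates. By induction, the Riccati matrices and the $X^i_t$ are positive diagonal matrices, and $\bar A_t$ is a positive diagonal matrix times $A$. So the rows of $O^i$ are positive multiples of the first $k$ rows of $A,A^2,\dots,A^\tau$. These span $\R^n$ because $k\tau\ge n$.
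\end{proof}

\section{Equilibrium Solution}\label{sec:eq}

\begin{Theorem}[Unique Continuous Equilibrium]\label{thm:main}
Suppose Assumption \ref{ass:model} holds, and let $\sigma^*$ be any linear Nash equilibrium of $\cG_0$, with gains $F_t$. There is a perturbation such that for every $\eps>0$:
\begin{enumerate}
\item[(i)] $\cG_\eps$ has exactly one continuous Nash equilibrium.
\item[(ii)] In this equilibrium the strategy of player $i$ is $\sigma^{*i}$ plus $\eps$ times a fixed linear function of her own signals. In particular, $u_t-F_tx_t$ is $\eps$ times a fixed linear function of $\zeta$.
\item[(iii)] The equilibrium is perfect Bayesian. Every sequence of opponents' actions lies in the support of equilibrium play, and the strategies, suitably extended to histories following a player's own deviations, are optimal at every history under Bayesian beliefs.
\end{enumerate}
\end{Theorem}

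\begin{Remark}{\rm
No other limit can be obtained from linear equilibria. In a linear equilibrium of any $\cG_\eps$, player $i$ can still add $L^ih$ to the path, with $h$ adapted to $\xi$. Since $\zeta$ is centered and independent of $\xi$, the profile obtained by setting $\zeta=0$ satisfies \eqref{eq:foc}. It is therefore a linear Nash equilibrium of $\cG_0$.}
\end{Remark}

\begin{Corollary}\label{cor:gains}
For the generic data of Theorem \ref{thm:gains}, any gains with $A+BF_t$ invertible are applied, up to $O(\eps)$, in the first $T-\tau$ periods of the unique continuous equilibrium of some $\cG_\eps$. These include the gains that minimize $\sum_i\lambda_iJ^i$ in $\cG_0$, for any weights $\lambda_i>0$. They also include constant gains for which $A+BF$ has arbitrarily large spectral radius.
\end{Corollary}

\begin{proof}
Combine Theorems \ref{thm:gains} and \ref{thm:main}. The cooperative closed loop has the form $(I+BR^{-1}B^\top U)^{-1}A$, with $R$ positive definite and $U$ positive semi-definite, so it is invertible. For $F=\lambda B^\top$, the trace of $A+BF$ is unbounded in $\lambda$, and its determinant vanishes for only finitely many $\lambda$.
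\end{proof}

The rest of this section proves Theorem \ref{thm:main}.

\subsection{Construction of the Signals}\label{sec:construct}

Let $(L,\bar u)$ represent $\sigma^*$. By a Cholesky factorization in reverse order, there are invertible lower triangular matrices $K_i$ with $K_i^\top(L^i)^\top\mathbf C^iL^iK_i=I$. Let $\widetilde L$ have columns $L^iK_i$ for player $i$, and define new actions $a$ by
\begin{equation}\label{eq:change}
u=\bar u+\eps\widetilde La .
\end{equation}
Given $\xi_{\le t}$ and the past actions, $u^i_t$ and $a^i_t$ are invertible affine functions of each other. So \eqref{eq:change} relabels each player's strategies bijectively, and it preserves continuity and polynomial growth. The strategy $\sigma^{*i}$ becomes $a^i\equiv0$. From now on $\sigma^i_t(\xi_{\le t},\zeta^i_{\le t},a^{-i}_{<t})$ denotes a strategy in the new variables.

Let $\eta^i\in\R^{mT}$ be a linear function of $\zeta$, to be chosen below. Define the targets by
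\begin{equation}\label{eq:target}
r^i=-\mathbf B(\mathbf B^\top\mathbf Q^i\mathbf B)^{-1}\widetilde L^{-\top}\eta^i,\qquad\text{so that}\qquad -\widetilde L^\top\mathbf B^\top\mathbf Q^ir^i=\eta^i .
\end{equation}
By \eqref{eq:stack}, up to a constant and the factor $\eps^2$, player $i$ minimizes
\begin{equation}\label{eq:normal}
\E\big[a^\top C^ia+2a^\top(\mu^i+\eta^i)\big],\qquad C^i=\widetilde L^\top\mathbf C^i\widetilde L,\quad \mu^i=\eps^{-1}\widetilde L^\top(\mathbf C^i\bar u+c^i).
\end{equation}
Let $\Phi$ be the matrix whose rows for player $i$ are her rows of $C^i$. Because the $K_i$ are lower triangular, \eqref{eq:foc} and Theorem \ref{thm:full} give the following properties. They are all that we shall use.
\begin{itemize}
\item[(P1)] Each $C^i$ is positive definite, and its submatrix with the rows and columns of player $i$ is the identity.
\item[(P2)] Each $\Phi_{\ge t}$ is invertible.
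\item[(P3)] $\xi$ is a non-degenerate Gaussian vector independent of $\zeta$. Each $\mu^i$ is affine in $\xi$, and $\E[\mu^i_{(i,t)}\mid\xi_{\le t}]=0$.
\end{itemize}

Let $\cI^i_t=\{(j,r):j\ne i,\ r>t\}$ index the later actions of the opponents of player $i$. Let $M^i_t$ be the submatrix of $\Phi$ with rows $\cI^i_t$ and columns $(i,t)$. Her signal is $\zeta^i_t=(s^i_t,v^i_t)$, where $s^i_t\in\R^{m_i}$ and $v^i_t$ has one block for each index in $\cI^i_t$. For a constant $\kappa\ge1$ put
\begin{equation}\label{eq:design}
\nu^i_t=v^i_t-\kappa^{-1}M^i_ts^i_t,\qquad \omega^i=\sum_t\nu^i_t,\qquad \omega=\sum_i\omega^i,\qquad \eta^i=\omega^i+\Pi^i(\kappa\omega-s).
\end{equation}
Here $\nu^i_t$ is padded with zeros to lie in $\R^{mT}$, the vector $s$ stacks the $s^i_t$, and $\Pi^i$ is the coordinate projection onto the blocks of player $i$. Note that $\Pi^i\omega^i=0$.

Thus $s^i_t$ shifts the marginal cost of her current action. The vector $\nu^i_t$ shifts her valuation of the opponents' later actions, and it shifts their own marginal costs $\kappa$ times as much. The component $v^i_t$ will not affect equilibrium play. Its role is to rule out other equilibria.

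\begin{Proposition}[Existence]\label{prop:exist}
Under (P1) and (P3), the rule $a^i_t=s^i_t$, applied at every history, is a perfect Bayesian equilibrium.
\end{Proposition}

\begin{proof}
The opponents of player $i$ do not react to $a^i$, and their actions have full support. By Bayes' rule she believes that $s^j_r=a^j_r$ for $j\ne i$ and $r<t$, and that their remaining signals are standard Gaussian. By (P1) her problem separates over time. Her optimal action at time $t$, whatever she did before, is
\[
s^i_t-\sum_{j\ne i}\sum_{r<t}\Phi_{(i,t),(j,r)}s^j_r-\kappa\,\E\big[\omega_{(i,t)}\mid s^{-i}_{<t}\big].
\]
The last two terms cancel by \eqref{eq:design}.
\end{proof}

In the original variables, this strategy sets the blocks of player $i$ in $L^{-1}(u-\bar u)$ equal to $\eps K_is^i$. This proves parts (ii) and (iii) of Theorem \ref{thm:main} for this equilibrium. It remains to prove uniqueness.

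\subsection{Continuity Forces Linear Responses}

We use two facts from convex analysis. First, if a convex function $f$ has a continuous selection $p$ of subgradients, then it is differentiable. This is because
\begin{equation}\label{eq:selection}
0\le f(y')-f(y)-p(y)^\top(y'-y)\le\big(p(y')-p(y)\big)^\top(y'-y).
\end{equation}
The second is Motzkin's theorem \cite{Mot} (see also \cite[Section 1.2]{Sch}): \emph{if every point of a finite-dimensional Euclidean space has a unique nearest point in a closed set $Z$, then $Z$ is convex.}

\begin{Proposition}[Rigidity]\label{prop:rigid}
Let $g:\R^{d}\to\R^{k}$ be continuous, with graph $Z$, and let $\Omega$ be positive definite on $\R^{d+k}$. Suppose there is a continuous map $z^*:\R^{d+k}\to Z$ such that $z^*(y)$ minimizes $z^\top\Omega z+2z^\top y$ over $Z$ for every $y$. Then $g$ is affine.
\end{Proposition}

\begin{proof}
The function $f(y)=\max_{z\in Z}(-z^\top y-\frac12z^\top\Omega z)$ is finite and convex, and $-z$ is a subgradient at $y$ for every maximizer $z$. Since $-z^*$ is a continuous selection, $f$ is differentiable, so the maximizer is always unique. The maximizers are the points of $Z$ nearest to $-\Omega^{-1}y$ in the Euclidean norm defined by $\Omega$. The set $Z$ is closed, so it is convex by Motzkin's theorem. A function with a convex graph is affine.
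\end{proof}

The next lemma will determine the slope of the response. It is important that its threshold does not depend on $V$, which will contain the unknown posterior covariance of earlier signals.

\begin{Lemma}\label{lem:slope}
Let $\Omega$ be positive definite on $\R^{d+k}$ with upper left block $I_d$, and let $M\in\R^{k\times d}$ and $H\in\R^{k\times k}$. For $\Lambda\in\R^{k\times d}$ put
\[
P=\begin{pmatrix}I\\ \Lambda\end{pmatrix},\qquad D=P^\top\Omega P,\qquad \Gamma=I+\kappa^{-1}\Lambda^\top M .
\]
There is $\kappa_0=\kappa_0(\Omega,M,H)\ge 1$ such that, for $\kappa>\kappa_0$ and every symmetric $V\succeq I$, the equation
\begin{equation}\label{eq:slope}
(M+H\Lambda)D^{-1}\big(\Gamma\Gamma^\top+\Lambda^\top V\Lambda\big)=\kappa V\Lambda+M\Gamma^\top
\end{equation}
implies $\Lambda=0$.
\end{Lemma}

\begin{proof}
We use operator norms, and $c$ denotes constants that depend only on $\Omega,M,H$. We have $0\preceq PD^{-1}P^\top\preceq\Omega^{-1}$ for all $\Lambda$. Moreover
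\[
M+H\Lambda=(M,H)P,\qquad \Lambda^\top=P^\top\begin{pmatrix}0\\ I\end{pmatrix},\qquad \Gamma=P^\top\begin{pmatrix}I\\ \kappa^{-1}M\end{pmatrix}.
\]
So for $\kappa\ge1$ the matrices
\[
\Xi_1=(M+H\Lambda)D^{-1}\Lambda^\top,\qquad \Xi_2=(M+H\Lambda)D^{-1}\Gamma-M
\]
have norm at most $c$. The matrix $\Xi_2$ is smooth in $(\Lambda,\kappa^{-1})$ and vanishes at $\Lambda=0$, where $D=\Gamma=I$. Hence $\|\Xi_2\|\le c\min(1,\|\Lambda\|)$. Since $\|\Gamma\|\le c(1+\|\Lambda\|)$ and $\|V^{-1}\|\le1$, we get $\|\Xi_2\Gamma^\top\|\le c\|\Lambda\|\le c\|V\Lambda\|$. Equation \eqref{eq:slope} reads $\kappa V\Lambda=\Xi_1V\Lambda+\Xi_2\Gamma^\top$. Therefore $\kappa\|V\Lambda\|\le c\|V\Lambda\|$, and $\Lambda=0$ once $\kappa>c$.
\end{proof}

\subsection{Beliefs and the Support of Play}

Fix a continuous Nash equilibrium $\sigma$ of the game \eqref{eq:normal}--\eqref{eq:design}, and let $a$ be its play. Then $a$ is a continuous function of $(\xi,\zeta)$ of polynomial growth, so it has moments of all orders. We use three $\sigma$-fields:
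\begin{itemize}
\item $\cP_t$, generated by $(\xi_{\le t},a_{<t})$, is the public information;
\item $\cH^i_t$, generated by $\cP_t$ and $\zeta^i_{\le t}$, is the information of player $i$;
\item $\cK_t\supseteq\cP_t$ is generated by $(\xi_{\le t},\zeta_{<t})$.
\end{itemize}
A player may start a deviation at time $t$ on any event in $\cH^i_t$. So almost surely no given deviation lowers her conditional expected cost.

As is standard for independent types (see e.g.\ \cite{VA}), the posterior factorizes.

\begin{Lemma}\label{lem:indep}
Given $\cP_t$, the vectors $\zeta^1_{<t},\dots,\zeta^N_{<t}$, $\zeta_{\ge t}$ and $\xi_{>t}$ are independent. The conditional law of $\zeta_{\ge t}$ is its prior, and that of $\xi_{>t}$ depends only on $\xi_{\le t}$. The law of $\zeta^i_{\le t}$ given $\cP_{t+1}$ equals its law given $\cP_t$ and $a^i_t$.
\end{Lemma}

\begin{proof}
Use induction on $t$. Given $\cP_t$, each $a^i_t$ is a function of $\zeta^i_{\le t}$, and $\xi_{t+1}$ is a function of $\xi_{>t}$. Conditioning independent vectors on a separate function of each keeps them independent, and updates each law through its own function only.
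\end{proof}

The next lemma explains why no refinement is needed: there are no unused actions to which a threat could be attached.

\begin{Lemma}\label{lem:support}
Almost surely, the law of $a^i_t$ given $\cK_t$ has full support. Consequently the argument $(\xi_{\le r},\zeta^j_{\le r},a^{-j}_{<r})$ of each $\sigma^j_r$ has full support. For $t\le r$, its coordinates other than $(\xi_{\le t},\zeta^j_{<t},a^{-j}_{<t})$ have full support given $\cK_t$, almost surely.
\end{Lemma}

\begin{proof}
Describe $\zeta^i_t$ by the equivalent coordinates $(s^i_t,\nu^i_t)$, with generic value $(q,\nu)$. When $\nu$ is held fixed, $q$ enters the cost of player $i$ only through the term $-2q^\top a^i_t$. Condition on $(\xi_{\le t},\zeta^i_{<t},a^{-i}_{<t})$. Let $U(q,\nu)$ be her action at time $t$, and let $2\phi(q,\nu)$ be her conditional expected cost without that term. Almost surely $\phi$ is finite and continuous, by polynomial growth and dominated convergence.

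Consider two deviations. She can behave from time $t$ on as if her signal were $(q',\nu)$. Or she can play a fixed vector $\alpha$ at time $t$ and zero afterwards. Her cost is then $2\psi(\alpha,\nu)-2q^\top\alpha$, where $\psi$ is again finite and continuous. For rational $q'$ and $\alpha$, neither deviation is profitable at almost every signal. By continuity, neither is profitable for any $q,\nu,q',\alpha$.

Set $\nu=0$ and $f(q)=q^\top U(q,0)-\phi(q,0)$. We have shown that
\[
f(q)=\max_{q'}\big\{q^\top U(q',0)-\phi(q',0)\big\},\qquad f(q)\ge q^\top\alpha-\psi(\alpha,0)\quad\text{for all }\alpha .
\]
So $f$ is convex, and $\nabla f=U(\cdot,0)$ by \eqref{eq:selection}. The inequality shows that $f(q)/|q|\to\infty$. Hence $f(q)-q^\top\alpha$ attains its minimum for every $\alpha$, and $U(q,0)=\alpha$ at a minimizer. Thus $U$ is continuous and onto. Since $\zeta^i_t$ is independent of $\cK_t$, the first claim follows.

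Given $\cK_t$, the variables $\zeta^j_t$, $\xi_{t+1}$ and $a^i_t$ for $i\ne j$ are independent, and each has full support. The remaining claims follow by conditioning successively on $\cK_t,\cK_{t+1},\dots$, together with the full support of $\xi_0$.
\end{proof}

\subsection{Uniqueness}

We prove the following statement by backward induction:
\begin{equation}\tag{S$_t$}
b:=a_{\ge t}-s_{\ge t}\quad\text{is almost surely equal to a $\cP_t$-measurable vector.}
\end{equation}
It is vacuous for $t=T$.

\begin{Lemma}\label{lem:cont}
Suppose (S$_t$) holds. Then for all $j$ and $r\ge t$ there are continuous functions $\beta^j_r$ such that, for all values of the arguments,
\begin{equation}\label{eq:beta}
\sigma^j_r=s^j_r+\beta^j_r\big(\xi_{\le t},\zeta^j_{<t},a^{-j}_{<t}\big).
\end{equation}
Moreover, almost surely,
\begin{equation}\label{eq:b}
\Phi_{\ge t}\,b+\Phi_{\ge t,<t}\,a_{<t}+\kappa\,\E[\omega_{\ge t}\mid\cP_t]=0 .
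\end{equation}
\end{Lemma}

\begin{proof}
Given $\cK_t$, the continuous function $\sigma^j_r-s^j_r$ is almost surely constant. By Lemma \ref{lem:support}, for almost every value of $(\xi_{\le t},\zeta^j_{<t},a^{-j}_{<t})$ it does not depend on its other arguments. These values are dense, so \eqref{eq:beta} follows by continuity.

By \eqref{eq:beta}, nobody reacts to an action taken at a time $r\ge t$. Player $j$ may add a bounded $\cP_t$-measurable vector to $a^j_r$ and keep her other actions. Hence $\E[(C^ja+\mu^j+\eta^j)_{(j,r)}\mid\cP_t]=0$. This is \eqref{eq:b}, by (P3) and Lemma \ref{lem:indep}.
\end{proof}

\begin{Proposition}[Uniqueness]\label{prop:unique}
Suppose (P1)--(P3) hold. There is a threshold, depending only on $C^1,\dots,C^N$, such that for every larger $\kappa$ the only continuous Nash equilibrium is $\sigma^i_t\equiv s^i_t$.
\end{Proposition}

\begin{proof}
Assume (S$_{t+1}$) and let $b=a_{>t}-s_{>t}$. We work under a regular conditional law given $\cP_t$, for almost every public history. ``Constant'' will mean $\cP_t$-measurable.

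\paragraph{Step 1: the response to an action.} Let $\theta^i$ be the part of $\nu^i_0+\dots+\nu^i_t$ with time indices larger than $t$. It is known to player $i$ and supported on $\cI^i_t$. Apply \eqref{eq:b} at time $t+1$. By (P2) and Lemma \ref{lem:indep},
\begin{equation}\label{eq:additive}
b=\text{constant}+\sum_ib^i(a^i_t),\qquad
b^i(\alpha)=-\Phi_{>t}^{-1}\Big(\Phi_{>t,(i,t)}\,\alpha+\kappa\,\E[\theta^i\mid\cP_t,\,a^i_t=\alpha]\Big).
\end{equation}
Fix $i$. Write $U=a^i_t$, $\theta=\theta^i$, $\cI=\cI^i_t$ and $M=M^i_t$, and let $\cO=\{(i,r):r>t\}$ index her own later actions. By (P1), $\Phi_{\cO,\cO}=I$ and $\Phi_{\cO,(i,t)}=0$. Put
\[
S=-\Phi_{\cO,\cI},\qquad H=\Phi_{\cI,\cI}+\Phi_{\cI,\cO}S .
\]
Multiply the formula for $b^i$ by $\Phi_{>t}$. Its rows $\cO$ and $\cI$ give
\begin{equation}\label{eq:bayes}
b^i_\cO(U)=S\,b^i_\cI(U),\qquad H\,b^i_\cI(U)+MU+\kappa\,\E[\theta\mid\cP_t,U]=0 .
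\end{equation}

So far $b^i$ is defined only almost everywhere. To treat deviations we need the response to every action. Let $o=(\zeta^{-i}_{\le t},\xi_{t+1})$, which determines $a^{-i}_t$ and is independent of $\zeta^i_{\le t}$. By \eqref{eq:beta} at time $t+1$, if player $i$ plays $\alpha$ at time $t$, then the opponents later play $s_\cI+\beta(\alpha,o)$, whatever she does afterwards. Here $\beta$ is continuous. By \eqref{eq:additive}, $\beta(U,o)=b^i_\cI(U)+\ell(o)$ almost surely, for some function $\ell$. By Fubini's theorem, for almost every $o$ the continuous function $\beta(\cdot,o)-\ell(o)$ agrees with $b^i_\cI$ almost everywhere under the law of $U$. This law has full support by Lemma \ref{lem:support}, so all these continuous functions coincide. Call their common value $g$. Then $g(U)=b^i_\cI(U)$ almost surely, and for almost every $o$,
\begin{equation}\label{eq:g}
\beta(\alpha,o)=g(\alpha)+\ell(o)\qquad\text{for all }\alpha .
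\end{equation}
Integrating \eqref{eq:g} over $o$ shows that the increments of $g$ are measurable in the public history and have moments of all orders.

\paragraph{Step 2: the response is affine.} Let $E$ be the linear map that sends $(\alpha,\gamma)$ to the vector with $\alpha$ in block $(i,t)$, $\gamma$ in the blocks $\cI$, $S\gamma$ in the blocks $\cO$, and zeros elsewhere. Put $\Omega=E^\top C^iE$. By (P1), $\Omega$ is positive definite and its upper left block is the identity.

Let $z^*=(U,g(U))$ and $z=(\alpha,g(\alpha))$. Consider the deviation in which player $i$ plays $\alpha$ at time $t$, and later plays her equilibrium actions plus $S(g(\alpha)-g(U))$. She can compute those equilibrium actions, because by \eqref{eq:g} she can subtract $g(\alpha)-g(U)$ from what the opponents do. The path changes by the $\cH^i_t$-measurable vector $E(z-z^*)$.

By \eqref{eq:additive}, \eqref{eq:bayes} and Lemma \ref{lem:indep}, $\E[a\mid\cH^i_t]=Ez^*+\text{constant}$. By \eqref{eq:design}, the vector $y=E^\top\E[C^ia+\mu^i+\eta^i\mid\cH^i_t]-\Omega z^*$ therefore satisfies
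\begin{equation}\label{eq:y}
y=(-s^i_t,\ \theta)+\text{constant}.
\end{equation}
The deviation changes her conditional expected cost by
\[
(z-z^*)^\top\Omega(z-z^*)+2(z-z^*)^\top(\Omega z^*+y)=\big(z^\top\Omega z+2z^\top y\big)-\big(z^{*\top}\Omega z^*+2z^{*\top}y\big).
\]
Take rational $\alpha$ and use the continuity of $g$. It follows that, almost surely, $z^*$ minimizes $z^\top\Omega z+2z^\top y$ over the graph of $g$.

Fix a value of $\zeta^i_{<t}$ for which this holds at almost every $\zeta^i_t$. Since $z^*$ and $y$ are continuous in $\zeta^i_t$, it holds at every $\zeta^i_t$. The map $\zeta^i_t\mapsto y$ is an affine bijection. Proposition \ref{prop:rigid} now gives
\[
g(\alpha)=\Lambda\alpha+g(0)
\]
for a matrix $\Lambda$, which may still depend on the public history.

\paragraph{Step 3: the slope is zero.} Use the notation of Lemma \ref{lem:slope}. Minimizing over the affine graph and using \eqref{eq:y}, we get, almost surely,
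\begin{equation}\label{eq:U}
U=D^{-1}Y+\text{constant},\qquad Y=s^i_t-\Lambda^\top\theta .
\end{equation}
Write $\theta=\tilde v-\kappa^{-1}Ms^i_t$. Then $\tilde v$ is the sum of $v^i_t$ and a linear function of $\zeta^i_{<t}$. It need not be Gaussian given $\cP_t$. But it is independent of $s^i_t$, and its covariance $V$ is finite and satisfies $V\succeq I$. Since $Y=\Gamma s^i_t-\Lambda^\top\tilde v$,
\[
\mathrm{Cov}(Y)=\Gamma\Gamma^\top+\Lambda^\top V\Lambda,\qquad \kappa\,\mathrm{Cov}(\theta,Y)=-\kappa V\Lambda-M\Gamma^\top .
\]
By \eqref{eq:U}, $Y$ is a function of $U$. Taking the covariance of the second identity in \eqref{eq:bayes} with $Y$ therefore gives \eqref{eq:slope}.

The matrices $\Omega,M,H$ depend only on $(i,t)$ and $C^1,\dots,C^N$. Let $\kappa$ exceed $\kappa_0(\Omega,M,H)$ for all pairs $(i,t)$. Then $\Lambda=0$ by Lemma \ref{lem:slope}. So $a^i_t-s^i_t$ is constant by \eqref{eq:U}, and $b^i(a^i_t)$ is constant by \eqref{eq:bayes}. When $t=T-1$ the set $\cI$ is empty, and Step 2 gives this conclusion directly. Since $i$ was arbitrary, \eqref{eq:additive} yields (S$_t$).

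\paragraph{Step 4: conclusion.} By induction (S$_0$) holds. Then \eqref{eq:b} reads $\Phi b=0$, so $b=0$ by (P2). By \eqref{eq:beta}, $\sigma^j_r=s^j_r+\beta^j_r(\xi_0)$, where $\beta^j_r$ is continuous and vanishes almost everywhere. Hence $\sigma^j_r\equiv s^j_r$.
\end{proof}

The matrices $C^i$ do not depend on $\eps$, so one choice of $\kappa$, and one perturbation, serves for all $\eps>0$. This completes the proof of Theorem \ref{thm:main}.

\begin{Remark}[Discussion of continuous policies]{\rm
Some restriction on strategies is needed for the uniqueness of a Nash equilibrium in this game when $T\ge2$. Let everyone play $a^j_t=0$ before the last period. In the last period let player $j$ play $s^j_{T-1}$ if the others have complied, and a vector of norm $\exp(|s^j_{T-1}|^2)$ otherwise. An early deviation has infinite expected cost, so this is a Nash equilibrium, although the threat is not credible. We do not know whether $\cG_\eps$ has discontinuous perfect Bayesian equilibria with a different outcome.}
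\end{Remark}

\section{A Setting Where Only the Information Is Perturbed}\label{sec:info}

So far the signals have entered the costs through the targets. We now keep the dynamics \eqref{eq:dyn}, the law of $\xi$ and the costs exactly as in $\cG_0$. Instead of $x_t$, the players share a measurement
\[
\widetilde x_t=x_t+\eps r_t ,
\]
where $r_0=0$ and the error $r_t$ is a linear function of $\zeta$. They still observe past actions and their own signals. The signals remain independent standard Gaussian vectors, but they may now be correlated with the process noise. Strategies are as in \eqref{eq:strategy}, with $\xi$ replaced by the observed vector $\widetilde\xi$, where $\widetilde\xi_0=\widetilde x_0$ and $\widetilde\xi_{t+1}=\widetilde x_{t+1}-A_t\widetilde x_t-B_tu_t$.

\begin{Assumption}[Distinct Objectives]\label{ass:rank}
For every $t$, the matrix $(Q^1_{t+1}B_t,\dots,Q^N_{t+1}B_t)$ has rank $Nm$.
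\end{Assumption}

This holds for generic data when $n\ge Nm$. For two players with scalar controls, four state variables suffice.

\begin{Theorem}\label{thm:info}
Suppose Assumptions \ref{ass:model} and \ref{ass:rank} hold, and let $F_t$ be the gains of a linear Nash equilibrium of $\cG_0$. There are signals $\zeta$ and errors $r_t$ with the following property. For every small $\eps>0$, there is a Gaussian joint law of $(\xi,\zeta)$, with the given marginals and cross-covariance $O(\eps)$, under which the game has exactly one continuous Nash equilibrium. This equilibrium is linear and perfect Bayesian, and $\E|u_t-F_tx_t|^2=O(\eps^2)$.
\end{Theorem}

\begin{proof}
The map $r\mapsto(\mathbf B^\top\mathbf Q^ir)_{i\le N}$ is block triangular in time, and its diagonal blocks are onto by Assumption \ref{ass:rank}. So we can solve the second equation in \eqref{eq:target} for all players with a common $r$ that is linear in $\zeta$.

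We have $\widetilde\xi_{t+1}=w_t+\eps(r_{t+1}-A_tr_t)$, so $\widetilde\xi=\xi+\eps\Delta\zeta$ for a fixed matrix $\Delta$. Let $\Sigma$ be the covariance of $\xi$. To define the joint law, draw $\widetilde\xi$ independently of $\zeta$, with mean $\E[\xi]$ and covariance $\Sigma-\eps^2\Delta\Delta^\top$. This matrix is positive definite for small $\eps$. Then $\xi=\widetilde\xi-\eps\Delta\zeta$ has the required law.

Since $x_t=\widetilde x_t-\eps r_t$, the game is $\cG_\eps$ for the state $\widetilde x$ and the exogenous vector $\widetilde\xi$, except that $\widetilde\xi$ need not be independent over time. Keep the response matrix $L$. Condition \eqref{eq:foc} is a square linear system for the coefficients of $\bar u$, and it is non-singular for the covariance $\Sigma$ by Theorem \ref{thm:full}. For small $\eps$ it therefore has a solution for $\widetilde\xi$, whose coefficients differ by $O(\eps^2)$. Use this solution in \eqref{eq:change}. Properties (P1)--(P3) hold with the same matrices $C^i$, so Propositions \ref{prop:exist} and \ref{prop:unique} apply. The equilibrium play differs from $\bar u(\xi)$ by $O(\eps)$ in $L^2$.
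\end{proof}

\section{Example: the Bargaining Game}\label{sec:bargain}

We consider a two-round version of the bargaining game in \cite[Section 5]{HXY}, with a state cost in each round. The state consists of a public value $p_t$ and the offers $x^B_t$ and $x^S_t$ of a buyer and a seller. The value is a random walk, and each player moves her own offer, subject to non-degenerate noise. We take $R^i_t=1$. At times $t=1,2$ the state costs of the buyer and the seller are
\[
(x^S_t-x^B_t)^2+\big(x^B_t-(1-\delta)p_t\big)^2\qquad\text{and}\qquad(x^S_t-x^B_t)^2+\big(x^S_t-(1+\delta)p_t\big)^2 .
\]
Assumption \ref{ass:model} holds, and the two sides are symmetric.

For $\gamma\in\R$ take $L_{(B,1),(S,0)}=\gamma$ and $L_{(S,1),(B,0)}=-\gamma$. Conditionally on the initial state, let $\pi_t$ be the expectation of $(x^B_t+x^S_t)/2-p_t$, and let $h_t$ be the expectation of $(x^S_t-x^B_t)/2$. The sums and differences of the two players' conditions \eqref{eq:foc} give
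\[
\pi_1=2\pi_2,\qquad h_1=4h_2-\delta p_0,\qquad 2\pi_1+\pi_2=\pi_0+2\gamma h_2,\qquad 4h_1+3h_2=h_0+2\delta p_0 .
\]
The first two equations determine the last round from any state, and the whole system has the unique solution
\[
h_2=\frac{h_0+6\delta p_0}{19},\qquad \pi_2=\frac{\pi_0+2\gamma h_2}{5}.
\]
So every $\gamma$ gives a linear Nash equilibrium of $\cG_0$.

Take $\delta=0.05$ and a mean initial state $(p_0,x^B_0,x^S_0)=(50,10,90)$, which are the values used in \cite{HXY}. The expected final gap between the offers is $110/19$ for every $\gamma$, while the expected final midpoint is $50+22\gamma/19$. By Theorem \ref{thm:main}, every real number is therefore the expected final midpoint in the unique continuous equilibrium of some arbitrarily small perturbation of this symmetric game.

\end{document}
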